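# An asymmetry threshold for Dai-Kou type conjugate gradient methods with a gradient-only line search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dai-Kou type methods of Huang and Liu evaluate only a mapping $g$, so they can be run on an equation $g(x)=0$ in which $g$ is not a gradient. We determine how far from a gradient $g$ may be. Suppose that the symmetric part of the Jacobian has its eigenvalues in $[\mu,L]$, $\mu>0$, and that the skew part has norm at most $c\mu\sqrt{\mu/L}$. The methods converge linearly if $c\le 1/10$. They also do so if $c<2/\sqrt{1+\lambda}$ and $L/\mu$ is large, where $\lambda\in[0,1]$ is the parameter of the family. Conversely, let $c>2$, and let the line search constants satisfy $\sigma>\lambda/(1+2\lambda)$ with $\delta$ sufficiently small. For large $L/\mu$, suitable admissible step-lengths then make the methods diverge, from the usual steepest descent start, on a linear system in three unknowns. Thus, for $\lambda=0$, the constant $2$ is asymptotically exact.

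**Keywords:** conjugate gradient; monotone equation; nonsymmetric Jacobian; line search; counterexample

## 1 Introduction

We study the equation

$$g(x)=0, \tag{1}$$

where $g:R^n\to R^n$ is strongly monotone and only its values are available. With $g_k=g(x_k)$, a conjugate gradient method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

When $g$ is the gradient of a function $f$, the formulas of Dai and Kou [1] and of Hager and Zhang [2] are among the most successful choices of $\beta_{k+1}$. Their line searches evaluate $f$. Dong [3, 4] considered line searches that do not, including

$$\sigma g_k^Td_k\le g(x_k+\alpha_kd_k)^Td_k\le\delta g_k^Td_k. \tag{3}$$

Huang and Liu [5] combined (3) with the Dai-Kou directions and proved convergence for a Lipschitz, strongly monotone gradient. The function $f$ occurs in their proofs but not in their algorithm, and they name its removal as a subject for further work. We ask how far it can be removed without changing the algorithm.

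The related results known to us do not answer this question. Methods for general monotone equations usually add a projection step [6]. The Faber-Manteuffel theorem [7] restricts optimal short recurrences for nonsymmetric matrices, but does not decide whether (2) converges. Azizian et al. [8] showed that momentum with fixed parameters tolerates imaginary perturbations of the spectrum, locally. The nonconvergence examples in [9-11] concern nonconvex minimization. The closest precursor of our example is due to Crowder and Wolfe [12], followed by Powell [13]: with a nonstandard first direction, conjugate gradients can converge only linearly on a symmetric system of order three. Our orbit starts from the standard direction and diverges.

Let the symmetric part of the Jacobian lie between $\mu I$ and $LI$, let $\omega$ bound the norm of its skew part, and put $\kappa=L/\mu$. We prove the following.

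* If $\omega\le\mu/(10\sqrt\kappa)$, every run converges linearly, for all values of the parameters (Theorem 3.1).
* If $\delta>0$ and $\omega\le c\mu/\sqrt\kappa$ with $c<2/\sqrt{1+\lambda}$, the same holds for large $\kappa$ (Theorem 3.2).
* If $c>2$, $\sigma>\lambda/(1+2\lambda)$, $\delta$ is small and $\kappa$ is large, some run diverges on a normal $3\times3$ linear system with $\omega=c\mu/\sqrt\kappa$ (Theorem 4.1 and Corollary 4.1).

For the parameters used in [5], the critical constant for large $\kappa$ lies between $1.63$ and $2.004$. In contrast, steepest descent with the same line search tolerates a ratio $\omega/\mu$ that does not depend on $\kappa$.

Section 2 states the algorithm. Section 3 proves convergence below the threshold, Section 4 constructs the divergent run, and Section 5 concludes.

## 2 Algorithm

Put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\Lambda=1+\lambda$. Formulas (12)-(16) of [5] read

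$$\bar\beta_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\left(\Lambda\frac{\|y_k\|^2}{s_k^Ty_k}-\lambda\frac{s_k^Ty_k}{\|s_k\|^2}\right)\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad
\beta_{k+1}=\max\left\{\bar\beta_{k+1},\ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\right\}. \tag{4}$$

The choice recommended by Dai and Kou is $\lambda=0$.

**Algorithm 2.1**

* Step 0. Take $x_0\in R^n$, $0\le\delta\le\sigma<1$, $\lambda\in[0,1]$ and $\eta\in[0,1)$. Let $d_0=-g_0$ and $k=0$.
* Step 1. Stop if $g_k=0$.
* Step 2. Take any $\alpha_k>0$ satisfying (3).
* Step 3. Compute $x_{k+1}$ and $d_{k+1}$ from (2) and (4), increase $k$, and return to Step 1.

In [5] it is required that $0<\delta<\sigma$. We also allow the limiting cases, among them the exact line search. A *run* is an infinite sequence generated by the algorithm, so $g_k\ne0$ along a run. We write

$$u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\|s_k\|,\qquad Y_k=\|y_k\|,$$

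$$a_k=-g_k^Tu_k,\qquad b_k=-g_{k+1}^Tu_k,\qquad t_k=\frac{b_k}{a_k},\qquad z_k=\frac{a_k}{a_{k+1}}.$$

When $a_k>0$, condition (3) says that $t_k\in[\delta,\sigma]$.

## 3 Convergence analysis

**Assumption 1** The mapping $g$ is continuously differentiable, and its Jacobian $J$ satisfies

$$\mu I\preceq\tfrac12\big(J(x)+J(x)^T\big)\preceq LI,\qquad \big\|\tfrac12\big(J(x)-J(x)^T\big)\big\|\le\omega\qquad\forall x\in R^n,$$

where $0<\mu\le L$.

Then (1) has a unique solution, which we place at the origin. By continuity and strong monotonicity, a step satisfying (3) exists whenever $a_k>0$. The first lemma shows that this positivity persists. Its proof begins with the sufficient descent estimate of [1].

**Lemma 3.1** *Suppose that $a_k>0$ and $g_{k+1}\neq0$. Then $a_{k+1}>0$ and*

$$a_{k+1}\ge b_k,\qquad Y_k\ge\tfrac12(1-t_k)z_k\|g_{k+1}\|. \tag{5}$$

*If moreover $a_{k+1}<\frac34\|g_{k+1}\|$, then*

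$$D_k:=\frac{g_{k+1}^Ty_k}{a_k-b_k}+\frac{\Lambda b_kY_k^2}{(a_k-b_k)^2}>0,\qquad
b_k+\frac{\|g_{k+1}\|^2}{D_k}\le\frac{a_{k+1}}{1-a_{k+1}/\|g_{k+1}\|}. \tag{6}$$

*Proof* We omit the index $k$ and put $m=\|g_{k+1}\|$, so that $m\ge b$. The vector $h=y/(a-b)-u$ is orthogonal to $u$. By (4), $d_{k+1}=-g_{k+1}+Bu$, where

$$B=\max\{\bar B,-\eta b\},\qquad \bar B=D-\lambda b=g_{k+1}^Th+\Lambda b\|h\|^2.$$

Since $|g_{k+1}^Th|\le\sqrt{m^2-b^2}\,\|h\|$, we have $bB\ge-(m^2-b^2)/4$. Hence

$$a_{k+1}=\frac{m^2+bB}{\sqrt{m^2+2bB+B^2}}>0.$$

Put $r=Y/(a-b)\ge1$. The second inequality in (5) is equivalent to $a_{k+1}\ge m/(2r)$.

If $B\le0$, the denominator above is at most $m$, because $B\ge-b$. Therefore

$$a_{k+1}\ge\frac{3m^2+b^2}{4m}\ge\max\{b,\tfrac34m\},$$

which settles this case.

If $B>0$, then $B=\bar B\le D\le rm+2br^2$, and

$$a_{k+1}\ge\frac{m^2+bB}{m+B}\ge b. \tag{7}$$

The fraction in (7) is nonincreasing in $B$, so

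$$a_{k+1}\ge\frac{m^2+brm+2b^2r^2}{(1+r)m+2br^2}\ge\frac m{2r}.$$

Finally, (7) gives $(a_{k+1}-b)B\ge m^2(1-a_{k+1}/m)$. Together with $0<B\le D$, this implies (6). □

In place of the missing function $f$, we use the line integrals

$$I(x,z)=\int_0^1g(x+\xi(z-x))^T(z-x)\,d\xi,\qquad V_k=I(0,x_k),\qquad\Gamma_k=\sqrt{2\mu V_k}.$$

The next lemma perturbs the standard inequalities for smooth convex functions [14, 15]. We write $(\cdot)_+$ for the positive part.

**Lemma 3.2** *Let Assumption 1 hold, and put $Q_k=\mu\ell_k^2+(Y_k-(\mu+\omega)\ell_k)_+^2/L$. Then*

$$g_k^Tx_k\ge V_k+\tfrac\mu2\|x_k\|^2\ge\Gamma_k\|x_k\|,\qquad\mu\|x_k\|\le\Gamma_k\le\|g_k\|, \tag{8}$$

$$(a_k-b_k)\ell_k\ge Q_k, \tag{9}$$

$$V_k-V_{k+1}\ge b_k\ell_k+\tfrac12Q_k-\omega\ell_k\min\{\|x_k\|,\|x_{k+1}\|\}. \tag{10}$$

*Proof* Clearly $I(z,x)=-I(x,z)$. The bounds on the symmetric part give

$$\tfrac\mu2\|z-x\|^2\le I(x,z)-g(x)^T(z-x)\le\tfrac L2\|z-x\|^2. \tag{11}$$

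Applying this to $(0,x_k)$ and $(x_k,0)$ proves (8). Stokes' theorem on a triangle gives

$$|I(x,z)+I(z,v)+I(v,x)|\le\omega\|z-x\|\,\|v-z\|. \tag{12}$$

Let $\{x,z\}=\{x_k,x_{k+1}\}$, and take $v=z-r(g(z)-g(x))/Y_k$ with $r\ge0$. By (11) and (12),

$$\begin{aligned}I(x,z)&\ge I(x,v)-I(z,v)-\omega\ell_kr\\&\ge g(x)^T(z-x)+\tfrac\mu2\ell_k^2+r\big(Y_k-(\mu+\omega)\ell_k\big)-\tfrac L2r^2.\end{aligned}$$

Maximizing over $r$, we obtain

$$I(x_{k+1},x_k)\ge b_k\ell_k+\tfrac12Q_k,\qquad I(x_k,x_{k+1})\ge-a_k\ell_k+\tfrac12Q_k.$$

Their sum is (9). The first of them, with (12) for the triangle $0,x_k,x_{k+1}$, gives (10). □

If $\omega\le L$, then $a_k\le2L\|x_k\|\le2\kappa\Gamma_k$, while $a_0=\|g_0\|\ge\Gamma_0$. Consequently,

$$\prod_{j<k}z_j^2=\frac{a_0^2}{a_k^2}\ge\frac{V_0}{4\kappa^2V_k}. \tag{13}$$

Inequality (10) allows $V_k$ to increase at a single step. However, (5) and (13) prevent $Y_k/\|g_{k+1}\|$ from being small on average, and this will give convergence. To reach the constant $2$ we also need a scalar inequality. Define the increasing concave function

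$$\Phi(a)=\int_0^a\min\{2,8/\xi\}\,d\xi,\qquad a\ge0.$$

**Lemma 3.3** *Let $\ell,Y>0$, $b\ge0$, $w\ge\ell/Y+Y/\ell$ and $p=b/w$. Suppose that $X>-p$, $G\ge X^2$ and*

$$G\ge1+2\xi X-\xi^2\qquad\forall\xi\in[0,Y].$$

*Put $a=b+wY$ and $\bar a=b+wG/(X+p)$. Then*

$$C:=\ell^2+Y^2+2(b-2)\ell\ge\Phi(a)-\Phi(\bar a). \tag{14}$$

*Proof* Note that $w\ge2$ and $C\ge-(2-b)_+^2$. For $\xi\in[0,Y]$,

$$\frac G{X+p}\ge2\xi+\frac{1-\xi^2-2p\xi}{X+p}. \tag{15}$$

The last numerator vanishes at $\xi_*=\sqrt{1+p^2}-p\le1$.

*Case 1: $Y<\xi_*$.* Taking $\xi=Y$ gives $\bar a\ge a$, which suffices if $b\ge2$.

We also have $G/(X+p)\ge1+Y-p$. For $X\ge1+Y$, this follows from $G\ge X^2\ge X^2-p^2$. For $X\le1+Y$, the right side of (15) with $\xi=Y$ is at least $(1+Y)^2/(1+Y+p)\ge1+Y-p$.

Thus $\bar a\ge w(1+Y)=a+w-b$. Since $w(1+Y)\le2w$ and $\Phi'\ge4/w$ on $(0,2w]$, for $b<2$ we get

$$\Phi(\bar a)-\Phi(a)\ge4(1-b/w)\ge4-2b\ge(2-b)^2,$$

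as required.

In the remaining cases $Y\ge\xi_*$. Taking $\xi=\xi_*$ gives $\bar a\ge2h-b$, where $h=\sqrt{w^2+b^2}$. It is therefore enough to prove that

$$F:=C+\Phi(2h-b)-\Phi(a)\ge0.$$

*Case 2: $r:=b/h\le2/5$.* Put $b_0=\min\{b,-4\ln(1-r/2)\}$. Then $2r\le b_0\le1$. The two upper bounds on $\Phi'$ and the tangent to $\Phi$ at $2h\ge4$ give, respectively,

$$\Phi(2h)-\Phi(2h-b)\le2b_0,\qquad\Phi(a)-\Phi(2h)\le4r+4\sqrt{1-r^2}\,Y-8.$$

Also $C\ge Y^2-(2-b_0)^2$. Minimizing over $Y$, we find

$$F\ge4r^2-4r+2b_0-b_0^2=(b_0-2r)(2-b_0-2r)\ge0.$$

*Case 3: $b/h>2/5$.* Put $E=h+w\ge4$ and $\tau=b/E\in(1/5,1)$. Then

$$w=\tfrac12(1-\tau^2)E,\qquad 2h-b=(1-\tau(1-\tau))E,\qquad p=\frac{2\tau}{1-\tau^2}.$$

We use the tangent at $E$, the bound $\Phi'(\xi)\le8/\xi$, and the inequality $-\ln(1-m)\le m+\frac23m^2$ for $0\le m\le1/4$. They give

$$\Phi(a)-\Phi(2h-b)\le4(1-\tau^2)Y-8(1-\tau)^2+\tfrac{16}3\tau^2(1-\tau)^2.$$

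Moreover,

$$b\ell\ge p(Y+\ell^2/Y)\ge p\tau(2-\tau)Y+2p(1-\tau)\ell.$$

Inserting this into $C$ and minimizing over $\ell$, we obtain

$$F\ge Y^2-4UY+4(1-\tau)^2W,$$

where

$$U=1-\tau^2-\frac{\tau^2(2-\tau)}{1-\tau^2},\qquad W=2-\frac43\tau^2-\frac1{(1+\tau)^2}.$$

It remains to check that $U_+^2\le(1-\tau)^2W$. Since $(2-\tau)/(1-\tau^2)\ge9/5$, we have $U\le1-\frac{14}5\tau^2$. The function $W$ is concave, so lower bounds for it need only be checked at endpoints. The following bounds finish the proof.

| Range of $\tau$ | Upper bound for $U$ | Lower bound for $W$ |
|---|---|---|
| $[1/5,2/5]$ | $\frac{10}9(1-\tau)$ | $5/4$ |
| $[2/5,3/5]$ | $1-\tau$ | $1$ |
| $[3/5,1)$ | $0$ | $5/12$ |

□

We now give the convergence theorems. The first holds for every condition number.

**Theorem 3.1** *Let Assumption 1 hold with $\omega\le\mu/(10\sqrt\kappa)$. Then every run of Algorithm 2.1 satisfies*

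$$\tfrac\mu2\|x_k\|^2\le V_k\le2^{\,1-(1-\sigma^2)k/(130\kappa)}\,V_0.$$

*Proof* Write $t=t_k$, $z=z_k$ and $\theta=(1+t)/(1-t)$. By (9), $b_k\ell_k+Q_k/2\ge\theta Q_k/2$. By (8) and $Q_k\ge\mu\ell_k^2$,

$$\omega\ell_k\|x_{k+1}\|\le\frac{\Gamma_{k+1}\sqrt{Q_k}}{10\sqrt L}\le\frac{\theta Q_k}4+\frac{\Gamma_{k+1}^2}{100\theta L}.$$

The Cauchy-Schwarz inequality gives $Y_k^2\le(L+(\mu+\omega)^2/\mu)Q_k\le\frac94LQ_k$. Combining these facts with (5), (10) and $1/\theta\le1-t^2$, we get

$$\frac{V_k}{V_{k+1}}\ge1+\frac{2(1-t^2)}\kappa\left(\frac{z^2}{36}-\frac1{100}\right)=1+\frac{1-t^2}\kappa\left(\frac{2z^2-1}{36}+\frac7{900}\right).$$

We have $(1-t^2)(2z^2-1)\ge z^2-1$. This is immediate for $z\le1$. For $z>1$ it follows from $tz\le1$, which is the first inequality in (5).

Put $\epsilon=1/(36\kappa)$ and $\gamma=(1-\sigma^2)/(130\kappa)$. By the weighted arithmetic-geometric mean inequality,

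$$\frac{V_k}{V_{k+1}}\ge(1-\epsilon-\gamma)+\epsilon z_k^2+2\gamma\ge z_k^{2\epsilon}\,2^\gamma.$$

Multiplying these inequalities and using (13) gives $(V_k/V_0)^{1-\epsilon}\le(2\kappa)^{2\epsilon}2^{-k\gamma}$. Since $(2\kappa)^{2\epsilon/(1-\epsilon)}\le2$, the result follows. □

**Remark 3.1** Differentiability of $g$ was used only for (11), (12) and the Lipschitz bound. These hold with $\omega=0$ for every $L$-Lipschitz, $\mu$-strongly monotone gradient. Theorem 3.1 therefore contains Theorem 3.1 of [5], with a rate independent of $\delta$. For $\delta=\sigma=0$, it shows that PRP+ with exact line search reduces $f-\min f$ by a factor $\varepsilon\le1/2$ in $O(\kappa\ln(1/\varepsilon))$ iterations. For comparison, the one-step estimate in [16] for the untruncated PRP method gives $O(\kappa^2\ln(1/\varepsilon))$.

**Theorem 3.2** *Let $\delta>0$ and $0<c<2/\sqrt{1+\lambda}$. There is a number $\kappa_0$, depending only on $c,\lambda,\delta,\sigma$, with the following property. If Assumption 1 holds with $\kappa\ge\kappa_0$ and $\omega\le c\mu/\sqrt\kappa$, then every run of Algorithm 2.1 converges R-linearly to the solution.*

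*Proof* Choose $\Theta>\sqrt\Lambda$ and $\nu\in(0,1)$ with $c\Theta<2\nu$. Choose $M$ with $\Phi(M)\ge\Phi(2/\delta)+4$, and put

$$\Psi(a)=\Phi(\min\{a,M\}),\qquad\epsilon=\tfrac18(1-\nu)(1-\sigma)^2,\qquad\vartheta=(1+2/\sqrt\kappa)^{-2}.$$

Below, $o(1)$ refers to $\kappa\to\infty$ and is uniform in $n$, $g$, the run and $k$. We may assume that $\omega\le\mu$ and $c\Theta\le2\nu\vartheta$. The triangle inequality in $R^2$ then gives $Q_k\ge\vartheta(\mu\ell_k^2+Y_k^2/L)$.

Let $\gamma_k=\Gamma_k/\Theta$, and introduce

$$\hat\ell=\frac{\sqrt{\mu L}\,\ell_k}{\gamma_k},\quad\hat Y=\frac{Y_k}{\gamma_k},\quad\hat a_k=\frac{\sqrt\kappa\,a_k}{\vartheta\gamma_k},\quad\hat b=\frac{\sqrt\kappa\,b_k}{\vartheta\gamma_k},\quad\Delta_k=\frac{\Theta^2\kappa}\vartheta\ln\frac{V_k}{V_{k+1}}.$$

Put $C=\hat\ell^2+\hat Y^2+2(\hat b-2)\hat\ell$, so that $C\ge-4$. From (8)-(10) and $\ln(V_k/V_{k+1})\ge1-V_{k+1}/V_k$, we obtain

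$$(\hat a_k-\hat b)\hat\ell\ge\hat\ell^2+\hat Y^2,\qquad\Delta_k\ge\nu C+(1-\nu)(\hat\ell^2+\hat Y^2). \tag{16}$$

We claim that, for large $\kappa$,

$$\Delta_k\ge\nu\big(\Psi(\hat a_k)-\Psi(\hat a_{k+1})\big)+\epsilon(1+4\ln z_k). \tag{17}$$

Since $z_k\le1/\delta$ by (5), the right side is bounded above by a constant. We may suppose that $\Delta_k$ is below this constant. Then (16) shows that $\hat\ell$ is bounded and $\Delta_k\ge-4$. Hence $\Gamma_{k+1}=(1+o(1))\Gamma_k$ and $\mu\ell_k=o(1)\Gamma_k$.

By (8), $g_k^Tx_k\ge\Gamma_k\|x_k\|$, and

$$g_{k+1}^Tx_k=g_{k+1}^Tx_{k+1}+b_k\ell_k\ge V_{k+1}+\tfrac\mu2\|x_k\|^2-\mu\ell_k\|x_k\|\ge(\Gamma_{k+1}-\mu\ell_k)\|x_k\|.$$

As $\Theta>\sqrt\Lambda$, it follows that for large $\kappa$

$$\|v\|\ge\sqrt\Lambda\,\gamma_k\quad\text{for every $v$ on the segment }[g_k,g_{k+1}]. \tag{18}$$

In particular, (5) yields

$$(1-\nu)\hat Y^2\ge2\epsilon z_k^2\ge2\epsilon+4\epsilon\ln z_k.$$

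Thus (17) will follow from (16) once we show that

$$C\ge\Psi(\hat a_k)-\Psi(\hat a_{k+1})-o(1). \tag{19}$$

Suppose first that $\hat a_{k+1}\ge M$. If $\hat b\ge2$, then $C\ge0$ and (19) holds. Otherwise $\hat a_k<2/\delta$, and (19) follows from the choice of $M$ and $C\ge-4$.

Suppose next that $\hat a_{k+1}<M$. Then $a_{k+1}/\|g_{k+1}\|=o(1)$, so (6) applies. We use Lemma 3.3 with $\hat\ell,\hat Y,\hat b$ and

$$w=\frac{\hat a_k-\hat b}{\hat Y},\qquad G=\frac{\|g_{k+1}\|^2}{\Lambda\gamma_k^2},\qquad X=\frac{g_{k+1}^Ty_k}{\Lambda\gamma_kY_k}.$$

Its hypotheses hold for the following reasons.

* The condition on $w$ is the first part of (16).
* Since $D_k=\Lambda\gamma_kY_k(X+p)/(a_k-b_k)>0$, we have $X>-p$.
* The Cauchy-Schwarz inequality and $\Lambda\ge1$ give $G\ge X^2$.
* Applying (18) to $v=g_{k+1}-\xi\gamma_ky_k/Y_k$ gives $G\ge1+2\xi X-\xi^2/\Lambda\ge1+2\xi X-\xi^2$ for $0\le\xi\le\hat Y$.

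Therefore $C\ge\Phi(\hat a_k)-\Phi(\bar a)$. Multiplying the second inequality in (6) by $\sqrt\kappa/(\vartheta\gamma_k)$ shows that $\bar a\le(1+o(1))\hat a_{k+1}$. Since $\Phi$ is Lipschitz and $\Psi\le\Phi$, this proves (19), and hence (17).

Summing (17) and using (13), we arrive at

$$\left(\frac{\Theta^2\kappa}\vartheta-2\epsilon\right)\ln\frac{V_0}{V_k}\ge\epsilon k-\Phi(M)-4\epsilon\ln(2\kappa).$$

Thus $V_k$ tends to zero R-linearly, and so does $x_k$ by (8). □

## 4 A divergent example

In this section, we show that the preceding conditions are close to necessary, even for linear equations. Let

$$g(x)=Jx,\qquad J=\begin{pmatrix}1&-c/\sqrt\kappa&0\\c/\sqrt\kappa&1&0\\0&0&\kappa\end{pmatrix}. \tag{20}$$

Assumption 1 holds with $\mu=1$, $L=\kappa$ and $\omega=c/\sqrt\kappa$. For a parameter $\chi>\lambda/\Lambda$, put

$$A=\frac{\chi(\Lambda\chi-\lambda)}{(1+\chi)(1+\Lambda\chi)}\in(0,1),\qquad c_0=\frac2{1-A}.$$

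**Theorem 4.1** *Suppose that*

$$\delta<\frac{\chi}{1+\chi+1/A},\qquad\sigma>\frac\chi{1+\chi}. \tag{21}$$

*Let $c>0$ and $\epsilon>0$. For all sufficiently large $\kappa$ and every $\eta\in[0,1)$, Algorithm 2.1 has a run on (20) with*

$$\liminf_{k\to\infty}\|g_k\|^{1/k}\ge1+\frac{2(c-c_0-\epsilon)}\kappa. \tag{22}$$

*In particular, if $c>c_0$ and $\kappa$ is large, there is a run with $\|g_k\|\to\infty$.*

*Proof* We choose each step so that the next direction is, up to a positive factor, a rotated mirror image of the current one.

Identify $R^3$ with $\mathbb C\times R$, so that $J$ multiplies the two components by $1+ic/\sqrt\kappa$ and $\kappa$. Put

$$v=(1+2\Lambda\chi)^{-1/2},\qquad e=(1,v/\sqrt\kappa).$$

Direct calculation gives

$$e^TJe=1+v^2,\qquad\frac{2v^2}{1+v^2}=\frac1{1+\Lambda\chi},\qquad(1+v^2)(1+\chi)=c_0.$$

Rotations of $\mathbb C$ and the reflection of $R$ commute with $J$ and with the algorithm. Also, $\beta_{k+1}d_k$ does not depend on the length of $d_k$.

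Define $\varphi(r)=r/(A+(1-A)r^2)$. By (21), we can fix $K>1/A$ with $\delta<\chi/(1+\chi+K)$. Fix also $K'>\max_{r\ge0}\varphi(r)$. Call iteration $k$ *regular* if, after applying these symmetries, $d_k$ is a positive multiple of $e$ and

$$g_k=\big(-\zeta_k-c_0q_k+i\sqrt\kappa\,\rho_k,\ -v\sqrt\kappa\,\zeta_k\big), \tag{23}$$

where

$$q_k>0,\qquad0\le\zeta_k\le Kq_k,\qquad0\le\rho_k\le K'q_k.$$

Start at $x_0=-J^{-1}e$. Then $d_0=-g_0=e$, and (23) holds with $\zeta_0=1/\kappa$, $\rho_0=0$ and $q_0=(1-1/\kappa)/c_0$. So iteration $0$ is regular for large $\kappa$.

*Step 1: choice of the step-length.* Suppose that iteration $k$ is regular. By homogeneity, take $q_k=1$, and write $\zeta=\zeta_k$ and $\rho=\rho_k$. All error terms below are uniform over regular iterations.

Try $s_k=(\zeta+\xi)e$ with $\xi\in[1/2,3/2]$. Then

$$g_{k+1}=(Z,\ v\sqrt\kappa\,\xi),\qquad Z=\xi-c_0+i\sqrt\kappa\,\rho',\qquad\rho'=\rho+\frac{c(\zeta+\xi)}\kappa.$$

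Consequently,

$$-g_{k+1}^Te=(1+v^2)(1+\chi-\xi),\qquad t_k=\frac{1+\chi-\xi}{1+\chi+\zeta}. \tag{24}$$

We have $g_{k+1}^TJe=\kappa v^2\xi+O(1)$ and $\|Je\|^2=\kappa v^2+O(1)$. Formula (4) therefore gives $\bar\beta_{k+1}d_k=Pe$, where

$$P=\frac{\kappa v^2}{1+v^2}\big(\xi+\Lambda(1+\chi-\xi)\big)+O(1)=\frac\kappa2\left(1-\frac{\lambda(\xi-1)}{1+\Lambda\chi}\right)+O(1).$$

In particular, $P\ge\kappa/4-O(1)$, and so $N:=|P-Z|=P+O(1)$. The continuous function of $\xi$ given by

$$\frac{\kappa\xi-P-N}\kappa=(\xi-1)\left(1+\frac\lambda{1+\Lambda\chi}\right)+O(1/\kappa)$$

has a zero $\xi=1+O(1/\kappa)$. We use this value of $\xi$.

By (21), (24) and the choice of $K$, we have $\delta<t_k<\sigma$ for large $\kappa$. The step thus satisfies (3). Since $P>0$ and $g_{k+1}^Td_k<0$, the truncation in (4) is inactive.

*Step 2: the next iteration is regular.* By the choice of $\xi$,

$$d_{k+1}=\big(P-Z,\ v(P-\kappa\xi)/\sqrt\kappa\big)=\big(P-Z,\ -vN/\sqrt\kappa\big).$$

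Multiply the first component by $(P-\bar Z)/N$ and reflect the second. Then $d_{k+1}$ becomes $Ne$, and $g_{k+1}$ becomes

$$\big((PZ-|Z|^2)/N,\ -v\sqrt\kappa\,\xi\big).$$

Compare this with (23), using $P=\kappa/2+O(1)$ and $2/c_0=1-A$. We find

$$\zeta_{k+1}=1+O(1/\kappa),\qquad q_{k+1}=A+(1-A)\rho^2+O(1/\kappa), \tag{25}$$

$$\rho_{k+1}=\frac PN\rho'=\left(\rho+\frac{c(\zeta+\xi)}\kappa\right)\left(1-\frac{2(c_0-1+\rho^2)}\kappa+O(\kappa^{-2})\right). \tag{26}$$

Hence

$$\frac{\zeta_{k+1}}{q_{k+1}}\le\frac1A+O(1/\kappa),\qquad\frac{\rho_{k+1}}{q_{k+1}}=\varphi(\rho)+O(1/\kappa),$$

and both ratios are positive. Iteration $k+1$ is therefore regular. By induction, we obtain a run in which every iteration is regular.

*Step 3: growth.* Put $r_k=\rho_k/q_k$. By (25) and (26), $r_k>0$ for $k\ge1$, and

$$r_{k+1}=\varphi(r_k)+O(1/\kappa),\qquad r_{k+1}\ge(1-O(1/\kappa))\varphi(r_k). \tag{27}$$

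For $r\ne1$, the number $1/\varphi(r)=A/r+(1-A)r$ lies strictly between $r$ and $1/r$. Thus $|\ln\varphi(r)|<|\ln r|$.

Fix a small $\epsilon_1>0$ and let $\kappa$ be large. There are two ranges to consider.

* If $0<r_k\le A/2$, then (27) gives $r_{k+1}\le1$, with $r_{k+1}/r_k$ bounded below by a constant greater than one. So $|\ln r_k|$ decreases by at least a fixed positive amount.
* If $r_k\in[A/2,K']$, then $\ln r_{k+1}=\ln\varphi(r_k)+O(1/\kappa)$. By compactness, $|\ln r_k|$ decreases by at least a fixed positive amount whenever it is at least $\epsilon_1$. Otherwise $|\ln r_{k+1}|\le2\epsilon_1$.

It follows that $|\ln r_k|\le2\epsilon_1$ for all large $k$. By (25), we then also have $\zeta_k/q_k=1+O(\epsilon_1+1/\kappa)$ for all large $k$. Substitution into (26) gives

$$\frac{\rho_{k+1}}{\rho_k}=1+\frac2\kappa\big(c-c_0+O(\epsilon_1+1/\kappa)\big).$$

Since $\|g_k\|\ge\sqrt\kappa\,\rho_k$, choosing $\epsilon_1$ small and then $\kappa$ large proves (22). □

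Taking $c=1/10$ in (22) shows that, under (21), the order $1/\kappa$ of the exponent in Theorem 3.1 cannot be improved.

To compare the theorems, fix the parameters of the algorithm. Let $T(\kappa)$ be the supremum of the numbers $c$ such that every run converges, in every dimension, for every $g$ satisfying Assumption 1 with $L/\mu=\kappa$ and $\omega=c\mu/\sqrt\kappa$.

**Corollary 4.1** *We always have $T(\kappa)\ge1/10$. If $\delta>0$ and (21) holds, then*

$$\frac2{\sqrt{1+\lambda}}\le\liminf_{\kappa\to\infty}T(\kappa)\le\limsup_{\kappa\to\infty}T(\kappa)\le\frac2{1-A}. \tag{28}$$

*For fixed $\sigma>\lambda/(1+2\lambda)$, the upper bound can be made to tend to $2$ as $\delta\downarrow0$. In particular, for $\lambda=0$ and every $\sigma\in(0,1)$,*

$$\lim_{\delta\downarrow0}\liminf_{\kappa\to\infty}T(\kappa)=\lim_{\delta\downarrow0}\limsup_{\kappa\to\infty}T(\kappa)=2.$$

*Proof* The bounds are Theorems 3.1, 3.2 and 4.1. As $\chi\downarrow\lambda/\Lambda$, we have $A\to0$ and $\chi/(1+\chi)\to\lambda/(1+2\lambda)$. For each such $\chi$, the first condition in (21) holds for all small $\delta$. □

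Table 1 evaluates (28) in three cases. The first row uses the parameters of the experiments in [5].

**Table 1** Bounds for the critical constant as $\kappa\to\infty$

| $\lambda$ | $\delta$ | $\sigma$ | $\chi$ | Lower bound | Upper bound |
|---|---|---|---|---|---|
| $0.5$ | $10^{-4}$ | $0.9$ | $0.34$ | $1.63$ | $2.004$ |
| $0$ | $10^{-4}$ | $0.9$ | $0.05$ | $2$ | $2.005$ |
| any | $0.1$ | $0.9$ | $1$ | $\sqrt2$ | $8/3$ |

**Remark 4.1** The dependence on $\kappa$ comes from the conjugate directions. Suppose that $d_k=-g_k$ is used with (3). Then $\alpha_k\ge(1-\sigma)/L$, and (8) and (10) give

$$V_k-V_{k+1}\ge(\delta-\omega/\mu)\alpha_k\|g_k\|^2.$$

So steepest descent converges if $\omega<\delta\mu$. For a linear mapping with symmetric part $H$ and skew part $S$, expanding $V_k=x_k^THx_k/2$ gives

$$V_k-V_{k+1}\ge\tfrac12\alpha_k\big(\|Hx_k\|^2-\|Sx_k\|^2\big),$$

and $\omega<\mu$ suffices. In particular, steepest descent converges on (20) whenever $\kappa>c^2$.

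## 5 Conclusions

For strongly monotone equations, the methods of [5] do not need an objective function. However, for line search constants satisfying (21), the skew part of the Jacobian that they can always tolerate is only of order $\mu^{3/2}L^{-1/2}$. For the choice $\lambda=0$ of Dai and Kou, the constant is $2$ in the limit of large condition number and small $\delta$. In this limit, nonlinear equations in any dimension have the same threshold as linear systems of order three.

The divergent run uses specially chosen step-lengths satisfying (3). We do not claim that the bisection procedure in [5] selects them. The exact constant for $\lambda>0$, and upper bounds on $T(\kappa)$ for line search constants not covered by (21), remain open.

## References

1. Dai, YH, Kou, CX: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. **23**, 296-320 (2013)
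2. Hager, WW, Zhang, HC: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. **16**, 170-192 (2005)
3. Dong, YD: A practical PR+ conjugate gradient method only using gradient. Appl. Math. Comput. **219**, 2041-2052 (2012)
4. Dong, YD: The BFGS method only using gradient. Preprint, Optimization Online (2016)
5. Huang, Y, Liu, C: Dai-Kou type conjugate gradient methods with a line search only using gradient. J. Inequal. Appl. **2017**, 66 (2017)
6. Solodov, MV, Svaiter, BF: A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355-369. Kluwer, Dordrecht (1999)
7. Faber, V, Manteuffel, T: Necessary and sufficient conditions for the existence of a conjugate gradient method. SIAM J. Numer. Anal. **21**, 352-362 (1984)
8. Azizian, W, Scieur, D, Mitliagkas, I, Lacoste-Julien, S, Gidel, G: Accelerating smooth games by manipulating spectral shapes. In: AISTATS (2020). arXiv:2001.00602
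9. Powell, MJD: Nonconvex minimization calculations and the conjugate gradient method. In: Lecture Notes in Mathematics, vol. 1066, pp. 122-141. Springer, Berlin (1984)
10. Dai, YH: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693-701 (2002)
11. Diao, R: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
12. Crowder, H, Wolfe, P: Linear convergence of the conjugate gradient method. IBM J. Res. Dev. **16**, 431-433 (1972)
13. Powell, MJD: Some convergence properties of the conjugate gradient method. Math. Program. **11**, 42-49 (1976)
14. Nesterov, Y: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
15. Taylor, AB, Hendrickx, JM, Glineur, F: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307-345 (2017)
16. Das Gupta, S, Freund, RM, Sun, XA, Taylor, A: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
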